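# KERNEL LEARNING AND U-STATISTICS FROM THE COMPLEXITY OF KERNEL SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical price of choosing a kernel from an arbitrary family in terms of its *sections*, the one-variable functions $k(x,\cdot)$. Suppose the sections have pseudo-dimension $d$; the family itself may have infinitely many parameters. We prove that the maximum mean discrepancies of all kernels in the family, and of all their mixtures, can be estimated simultaneously at the rate $\sqrt{d\log(en/d)/n}$. In the worst case this rate is minimax optimal, logarithm included. The previous bound under this hypothesis was $(d/n)^{1/4}$. The main tool is a uniform inequality for quadratic forms, which shows that learning the kernel multiplies its effective dimension by at most $O(d\log n)$. It also yields margin bounds and an oracle inequality for kernel selection without cross-validation. For sections with empirical entropy $\delta^{-p}$, $0<p<2$, we find the exact rate $n^{-1/(2+p)}$. Finally, without positive definiteness, we prove that degenerate $U$-processes of order two have size $1/n$, up to logarithms, whenever their sections have finite pseudo-dimension.

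## 1. Introduction

The accuracy of a kernel method depends on its kernel, and choosing the kernel by cross-validation is practical only for a short list of candidates. Badiei Khuzani, Ren, Vasudevan and Xing [1] proposed to score each candidate by the maximum mean discrepancy (MMD) between the two classes, and to mix the candidates according to their scores. The kernel then depends on the sample that is used to fit the classifier. To justify such a procedure for a rich family, one needs error bounds that hold for all of its kernels at once.

The consistency proof in [1] suggests a way to obtain them. It bounds the error of the MMD, a second-order statistic, by a first-order discrepancy, to which it applies a Vapnik–Chervonenkis (VC) argument. The discrepancy used there is total variation, which equals one between a continuous law and its empirical measure. A smaller class of test functions must therefore take its place, and the natural choice is the class of sections $k(x,\cdot)$. This raises a basic question: *does a VC condition on the sections alone give kernel learning the same dependence on the sample size as learning with a fixed kernel?*

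A section is a single row of the Gram matrix. Restricting each row can leave the whole matrix with order $n$ degrees of freedom, so counting parameters does not answer the question.

In this paper, we show that the answer is yes, up to a logarithm that we determine exactly. The reason is spectral. The part of a Gram matrix above any spectral level is nearly spanned by about as many rows as there are effective directions at that level. Each direction thus costs the complexity of one section, and the trace pays for all levels together. A second argument handles arbitrary bounded $U$-statistics of order two. There, a few columns serve as a training sample from which every row can be learned.

### 1.1. Prior Works on Learning the Kernel

Learning a combination of kernels was studied by Lanckriet et al. [2]. For mixtures of $m$ kernels, Cortes, Mohri and Rostamizadeh [3] proved the rate $\sqrt{\log m/n}$. For infinite families, Srebro and Ben-David [4], Ying and Campbell [5], and Sriperumbudur et al. [6] obtained rates near $n^{-1/2}$ from the complexity of the kernels *as functions of pairs*. That complexity can be infinite when the sections are very simple (Section 5).

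The closest work is that of Ying and Zhou [7]; see also Micchelli et al. [8]. Ying and Zhou showed that the union of the unit balls of a kernel family is uniformly Glivenko–Cantelli exactly when its sections are. Their quantitative bound is the square root of the Rademacher complexity of the sections. It gives $(d/n)^{1/4}$ in pseudo-dimension $d$, and $n^{-1/4}$ for every entropy exponent $p<2$. We replace both rates by the optimal ones.

Fast rates for finite dictionaries appear in [9, 10]. Penalizing effective dimension is a classical idea, analyzed for collections of linear estimators in [11, 12]. General bounds for suprema of quadratic forms [13] use the metric complexity of the whole set of matrices. The classical maximal inequalities for $U$-processes [14, 15] likewise assume entropy bounds on the product space. Livni and Mansour [16] and Coregliano and Malliaris [17] showed that dimensions of sections govern uniform convergence of $U$-statistics. Their bounds are at the first-order scale $n^{-1/2}$, whereas we control the degenerate part at the scale $1/n$.

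Our row selection lemma uses the barrier method of Batson, Spielman and Srivastava [18]. Up to constants it also follows from [19], and we include a short proof. Describing a matrix by a few sampled columns is familiar from regularity lemmas for graphs of bounded VC dimension [20].

Section 2 fixes notation, and Section 3 describes the selection rules. Section 4 states the results, whose proofs are in the appendices. Section 5 gives applications, and Section 6 lists what remains open.

## 2. Preliminaries

**Notation and Definitions.** The letters $C,c$ denote positive universal constants, with subscripts for any dependence. Throughout, $n\ge2$. For $u,v\in\mathbb R^n$, $|v|$ is the Euclidean norm, $\langle u,v\rangle_n=u^Tv/n$ and $\|v\|_n=|v|/\sqrt n$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Given points $x_1,\dots,x_n\in\mathcal X$, we identify a function with its vector of values. Suprema are assumed measurable.

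A positive semidefinite kernel $k$ has reproducing kernel Hilbert space $\mathcal H_k$, norm $\|\cdot\|_k$, and normalized Gram matrix $T_k=[k(x_i,x_j)/n]$. For a family $\mathcal K$, let $\overline{\mathcal K}$ be the set of its mixtures $\int k\,dw(k)$, where $w$ is a probability measure. Let $\mathcal F$ be the union of the unit balls of $\mathcal H_k$ over $k\in\overline{\mathcal K}$.

**Definition 2.1. (Sections and Their Entropy)** The class of sections is
$$\mathcal S=\{k(x,\cdot):k\in\mathcal K,\ x\in\mathcal X\}.$$
Its entropy $H_2(\delta)$ is the logarithm of the least number of $\|\cdot\|_n$-balls of radius $\delta$ that cover it. We define $H_\infty(\delta)$ likewise with the maximum norm, taking the worst choice of $n$ points. The pseudo-dimension of $\mathcal S$ is the VC dimension of its subgraphs.

For a $[-1,1]$-valued class of pseudo-dimension at most $d$, where $d\ge1$, and for $0<\delta\le1$, we have ([21, Thm. 2.6.7], [22, Thm. 12.2])
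$$H_2(\delta)\le Cd\log(e/\delta),\qquad H_\infty(\delta)\le Cd\log(en/\delta).\tag{2.1}$$

**Definition 2.2. (Rademacher Complexity)** For a vector $\varepsilon$ of independent uniform signs,
$$\widehat{\mathfrak R}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\langle\varepsilon,f\rangle_n=\mathbb E\sup_{k\in\mathcal K}\big(\varepsilon^TT_k\varepsilon/n\big)^{1/2}.\tag{2.2}$$
Mixtures do not increase the last supremum, because $\varepsilon^TT_k\varepsilon$ is linear in $k$.

**Definition 2.3. (Effective Dimension)** For $\lambda>0$, let $\mathrm{df}_k(\lambda)=\operatorname{Tr}\big(T_k(T_k+\lambda I)^{-1}\big)$.

## 3. Data-Dependent Kernel Selection

**Definition 3.1. (Maximum Mean Discrepancy [23])** For probability measures $P$ and $Q$, let
$$D_k(P,Q)=\sup_{\|f\|_k\le1}\int f\,d(P-Q).$$

Given independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $X_1',\dots,X_n'\sim Q$, the score of a kernel is
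$$\widehat D_k=\Big[\frac1{n(n-1)}\sum_{i\ne j}\big(k(X_i,X_j)+k(X_i',X_j')\big)-\frac2{n^2}\sum_{i,j}k(X_i,X_j')\Big]_+^{1/2}.$$
The rule of [1] mixes kernels in proportion to $\widehat D_k$. Our classification bound covers this rule and every other data-dependent mixture.

For regression we analyze a penalized rule. It uses a bound $d$ on the pseudo-dimension of $\mathcal S$, a noise level $\sigma$, a confidence parameter $t>0$, and a sufficiently large universal constant $C_0\ge1$.

**Algorithm 1. (Penalized Kernel Selection)** Given responses $y\in\mathbb R^n$:

1. Set $\operatorname{pen}(k,\lambda)=C_0\sigma^2\,(d\log(en)+t)\,(1+\mathrm{df}_k(\lambda))/n$.
2. Return $(\hat k,\hat\lambda,\hat f)$ that minimizes, to within $\sigma^2/n$,
$$\|y-f\|_n^2+\lambda\|f\|_k^2+\operatorname{pen}(k,\lambda)\qquad\text{over }k\in\mathcal K,\ \lambda\ge1/n,\ f\in\mathcal H_k.$$

## 4. Theoretical Results: Quadratic Forms, Minimax Rates, and U-Processes

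### 4.1. Technical Assumptions

Each result specifies which of the following conditions it uses.

**(A.1)** Every $k\in\mathcal K$ is positive semidefinite and satisfies $k(x,x)\le1$.

**(A.2)** The class $\mathcal S$ has pseudo-dimension at most $d$, where $1\le d\le n$.

**(A.3)** The points $x_i$ are fixed, and the random vector $\xi\in\mathbb R^n$ satisfies $\mathbb Ee^{a^T\xi}\le e^{\sigma^2|a|^2/2}$ for all $a\in\mathbb R^n$.

### 4.2. Concentration of Quadratic Forms

For a fixed kernel and Gaussian noise, $\xi^TT_k(T_k+\lambda I)^{-1}\xi$ has mean $\sigma^2\mathrm{df}_k(\lambda)$. Our first theorem bounds this form when $k$ and $\lambda$ are chosen after seeing the noise.

**Theorem 4.1. (Uniform Bound for Quadratic Forms)** *Assume (A.1) and (A.3). Let $\delta,t>0$ and $\kappa=(H_2(\delta)+t+2)/n$. With probability at least $1-e^{-t}$, simultaneously for all $k\in\mathcal K$ and $\lambda>0$,*
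$$\frac1n\,\xi^TT_k(T_k+\lambda I)^{-1}\xi\le C\sigma^2\Big(\kappa\,\mathrm{df}_k(\lambda)+\frac{(1+\kappa)\delta}{\lambda}\Big).\tag{4.1}$$

*Proof.* See Section A.1. □

Under (A.2), the choice $\delta=n^{-2}$ makes the last term $O(\kappa)$ for $\lambda\ge1/n$. The search over kernels then costs a factor $O(d\log n)$. Each kernel is charged for its own spectrum, not for the worst spectrum in the family.

### 4.3. Consistency, Minimax Rate, and Generalization Bounds

Put $\psi_n=\sqrt{d\log(en/d)/n}$.

**Theorem 4.2. (The Optimal Rate for Learning the Kernel)** *Assume (A.1) and (A.2), and let $t>0$.*

*(i) For any $n$ points, $\widehat{\mathfrak R}_n(\mathcal F)\le C\psi_n$.*

*(ii) For all $P$ and $Q$, with probability at least $1-2e^{-t}$,*
$$\sup_{k\in\overline{\mathcal K}}|\widehat D_k-D_k(P,Q)|\le C\big(\psi_n+\sqrt{t/n}\big).$$

*(iii) Let $(X_i,Y_i)$ be i.i.d. with $Y_i\in\{-1,1\}$, and fix $\gamma>0$. With probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies*
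$$\mathbb P(Yf(X)\le0)\le\frac{\#\{i:Y_if(X_i)\le\gamma\}}n+\frac{C\psi_n}\gamma+\sqrt{\frac t{2n}}.$$

*(iv) Conversely, for all $4\le d\le n$ there is a family satisfying (A.1) and (A.2) such that any estimators $(\widetilde D_k)_{k\in\mathcal K}$ based on the two samples obey*
$$\sup_{P,Q}\ \mathbb P\Big(\sup_{k\in\mathcal K}|\widetilde D_k-D_k(P,Q)|\ge c\,\psi_n\Big)\ge\frac12.$$

*Proof.* See Section A.2. □

By symmetrization, part (iv) shows that part (i) is sharp as well. At margin $\gamma\le1$ and constant accuracy, part (iii) requires $O(d\gamma^{-2}\log(e/\gamma))$ examples. The square-root bound of [7] requires order $d\gamma^{-4}$.

The next theorem uses the full strength of (4.1).

**Theorem 4.3. (Oracle Inequality)** *Assume (A.1)–(A.3), and let $y=f^*+\xi$ for an arbitrary $f^*\in\mathbb R^n$. With probability at least $1-e^{-t}$, Algorithm 1 satisfies*
$$\|\hat f-f^*\|_n^2\le\inf_{k\in\mathcal K,\ \lambda\ge1/n,\ f\in\mathcal H_k}\Big\{3\|f-f^*\|_n^2+3\lambda\|f\|_k^2+6\operatorname{pen}(k,\lambda)\Big\}.$$

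*Proof.* See Section A.3. □

Thus the learned kernel attains the usual bias–variance bound of the best kernel in the family, with the noise variance multiplied by $O(d\log n)$.

The loss has to be multiplicative. Fix $r$ with $rd\le n/4$, and take all kernels $\sum_{i\le r}\mathbf 1_{I_i}(x)\mathbf 1_{I_i}(x')$, where the $I_i$ are disjoint sets of $d$ design points. Then (A.2) holds, and a target in a known $\mathcal H_k$ can be estimated with risk $\sigma^2r/n$. However, these spaces together contain every multiple of the indicator of $rd$ points. Under Gaussian noise, the standard Fano bound for sparse vectors [24, Ch. 4] gives minimax risk at least $c\sigma^2rd\log(n/(rd))/n$.

### 4.4. Sections of Infinite Dimension

**Theorem 4.4. (The Exact Exponent)** *Assume (A.1). Suppose $H_2(\delta)\le M\delta^{-p}$ for all $\delta\in(0,1]$, where $M\ge1$ and $0<p<2$. Then*
$$\widehat{\mathfrak R}_n(\mathcal F)\le C_p\,(M/n)^{1/(2+p)}.$$
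*For every such $p$ and every $n$, there is a family satisfying the hypothesis, with $M$ depending only on $p$, for which $\widehat{\mathfrak R}_n(\mathcal F)\ge n^{-1/(2+p)}/\sqrt2$.*

*Proof.* See Section A.4. □

### 4.5. U-Statistics without Positive Definiteness

Now let $\mathcal K$ be any family of symmetric functions $h:\mathcal X^2\to[-1,1]$. Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $P_n$. Write $U_n(h)$ for the average of $h(X_i,X_j)$ over $i\ne j$, and put $h_1(x)=\mathbb Eh(x,X_1)$. The Hoeffding decomposition is
$$U_n(h)=Ph_1+2(P_n-P)h_1+U_n(h^\circ),$$
where $h^\circ(x,x')=h(x,x')-h_1(x)-h_1(x')+Ph_1$ is the degenerate part.

**Theorem 4.5. (Maximal Inequality from Sections)** *Let $L_a=\sum_{i=0}^a\big(1+H_\infty(2^{-i})\big)$. Then*
$$\mathbb E\sup_{h\in\mathcal K}|U_n(h^\circ)|\le C\log n\sum_{a\ge0}2^{-a}\min\Big\{\frac{L_a^{3/2}}n,\sqrt{\frac{L_a}n}\Big\}.\tag{4.2}$$

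*Proof.* See Section A.5. □

Summing the series, with (2.1) in the first case, gives the following rates.

**Corollary 4.5.1.** *The left side of (4.2) is at most*

- *$Cd^{3/2}(\log n)^{5/2}/n$ under (A.2);*
- *$C_{p,M}(\log n)/n$ if $H_\infty(\delta)\le M\delta^{-p}$ with $0<p<2/3$;*
- *$C_{p,M}\,n^{-1/4-1/(2p)}\log n$ if $H_\infty(\delta)\le M\delta^{-p}$ with $2/3<p<2$.*

For fixed $d$, $p$ and $M$, all three rates are $o(n^{-1/2})$. Hence the linear term of the Hoeffding decomposition describes the $U$-process uniformly, with no hypothesis on the product space.

Under (A.1) we have $D_k(P_n,P)^2\le|U_n(k^\circ)|+4/n$. The MMD therefore keeps the rate $\sqrt{\log n/n}$ even for infinite-dimensional sections with $p<2/3$. This is consistent with Theorem 4.4, whose entropy hypothesis is weaker.

## 5. Application to Rich Families of Kernels

**Learned metrics.** On the unit ball of $\mathbb R^q$, consider the kernels $\exp(x^TWx'-b)$ with $W\succeq0$ and $b\ge\|W\|$. As functions of pairs they have pseudo-dimension of order $q^2$. Their sections are exponentials of affine functions, so $d\le q+1$. Theorem 4.2 gives the rate $\sqrt{q\log n/n}$ over all metrics and scales. Up to logarithms, the bounds of [5] and [7] give $q/\sqrt n$ and $(q/n)^{1/4}$.

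**Treed kernels.** Partition $\mathbb R^q$ into any number of axis-parallel boxes. Use a Gaussian kernel with its own bandwidth inside each box, and zero across boxes, as in treed Gaussian processes [25]. Arbitrarily many pairs of points can be separated or joined independently, so the pseudo-dimension on pairs is infinite. A section is one Gaussian bump restricted to one box, so $d=O(q)$. Theorem 4.3 competes with the best tree and bandwidths, and Theorem 4.2 also covers forests of such kernels.

**Varying bandwidths.** On $\mathbb R$, let $k(x,x')=(1-|\phi(x)-\phi(x')|)_+$, where $\phi$ is continuous, increasing and piecewise linear. Allow any number of knots, but at most $s\ge1$ in any interval on which $\phi$ increases by at most $2$. Each section has $O(s)$ linear pieces, so $d=O(s)$.

**Ranking.** The ranking loss of a scoring function $g$ is $\mathbf 1\{(y-y')(g(x)-g(x'))<0\}$. Controlling its degenerate part is a key step in [26]. Let $g$ range over all functions whose strict upper and lower level sets belong to a class of VC dimension $d$. The sections have dimension $O(d)$, so Corollary 4.5.1 applies. The dimension on pairs is already infinite when the level sets are discs and their complements.

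## 6. Discussion and Concluding Remarks

We have shown that the complexity of one-variable sections controls kernel learning, and we have found the exact worst-case rates under pseudo-dimension and under empirical entropy. The guarantees are statistical: Algorithm 1 need not be computationally efficient, and Theorem 4.3 concerns fixed design.

Theorem 4.5 leaves two gaps. First, functions that are constant on a $d\times d$ grid of equally likely blocks give a lower bound of order $d/n$. We do not know whether the factor $d^{3/2}$ can be reduced to $d$ without positive definiteness.

Second, on $n$ equally likely points, the kernels $n^{-1/p}v(x)v(x')$ with $v\in\{-1,1\}^n$ have $H_\infty(\delta)\le\delta^{-p}$ and uniform MMD error of order $n^{-1/(2p)}$. So, under maximum-norm entropy, the nearly parametric rate holds for $p<2/3$ and can fail for $p>1$. We have not located the threshold between these values.

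## References

[1] M. Badiei Khuzani, H. Ren, V. Vasudevan, and L. Xing, "Multiple kernel learning from U-statistics of empirical measures in the feature space," preprint, 2019.

[2] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. Jordan, "Learning the kernel matrix with semidefinite programming," *JMLR*, 2004.

[3] C. Cortes, M. Mohri, and A. Rostamizadeh, "New generalization bounds for learning kernels," arXiv:0912.3309.

[4] N. Srebro and S. Ben-David, "Learning bounds for support vector machines with learned kernels," *COLT*, 2006.

[5] Y. Ying and C. Campbell, "Rademacher chaos complexities for learning the kernel problem," *Neural Computation*, 2010.

[6] B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, and B. Schölkopf, "Kernel choice and classifiability for RKHS embeddings of probability distributions," *NIPS*, 2009.

[7] Y. Ying and D.-X. Zhou, "Learnability of Gaussians with flexible variances," *JMLR*, 2007.

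[8] C. Micchelli, M. Pontil, Q. Wu, and D.-X. Zhou, "Error bounds for learning the kernel," *Analysis and Applications*, 2016.

[9] V. Koltchinskii and M. Yuan, "Sparsity in multiple kernel learning," *Ann. Statist.*, 2010.

[10] M. Kloft and G. Blanchard, "The local Rademacher complexity of $\ell_p$-norm multiple kernel learning," arXiv:1103.0790.

[11] S. Arlot and F. Bach, "Data-driven calibration of linear estimators with minimal penalties," *NIPS*, 2009.

[12] Y. Baraud, C. Giraud, and S. Huet, "Estimator selection in the Gaussian setting," *Ann. Inst. H. Poincaré Probab. Statist.*, 2014.

[13] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014.

[14] D. Nolan and D. Pollard, "U-processes: rates of convergence," *Ann. Statist.*, 1987.

[15] M. Arcones and E. Giné, "Limit theorems for U-processes," *Ann. Probab.*, 1993.

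[16] R. Livni and Y. Mansour, "Graph-based discriminators: sample complexity and expressiveness," *NeurIPS*, 2019.

[17] L. Coregliano and M. Malliaris, "High-arity PAC learning via exchangeability," preprint, 2024.

[18] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[19] M. Cohen, J. Nelson, and D. Woodruff, "Optimal approximate matrix product in terms of stable rank," *ICALP*, 2016.

[20] N. Alon, E. Fischer, and I. Newman, "Efficient testing of bipartite graphs for forbidden induced subgraphs," *SIAM J. Comput.*, 2007.

[21] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] M. Anthony and P. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

[23] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *JMLR*, 2012.

[24] P. Massart, *Concentration Inequalities and Model Selection*. Springer, 2007.

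[25] R. Gramacy and H. Lee, "Bayesian treed Gaussian process models with an application to computer modeling," *JASA*, 2008.

[26] S. Clémençon, G. Lugosi, and N. Vayatis, "Ranking and empirical minimization of U-statistics," *Ann. Statist.*, 2008.

[27] V. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

## Appendix A.

### A.1. Proof of Theorem 4.1

For a matrix $A$ with singular values $\sigma_i(A)$, and for $\mu>0$, define
$$\rho_A(\mu)=\sum_i\min\Big\{1,\frac{\sigma_i(A)^2}{\mu^2}\Big\}=\min_B\Big\{\operatorname{rank}B+\frac{\|A-B\|_F^2}{\mu^2}\Big\}.$$
The second equality is the Eckart–Young theorem. It implies
$$\rho_{A'}(\mu)\le2\rho_A(\mu)+2\|A-A'\|_F^2/\mu^2.\tag{A1}$$

**Lemma A.1. (Row Selection)** *There is a set of at most $50\rho_A(\mu)$ rows of $A$ such that the orthogonal projection $\Pi$ onto their span satisfies $\|A(I-\Pi)\|\le\mu$.*

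*Proof.* See Section B.1. □

**An event that does not depend on the kernel.** Let $\mathcal N$ be a $\delta$-net of $\mathcal S$ of size $e^{H_2(\delta)}$. Let $\Pi$ be a fixed orthogonal projection of rank at most $r$, and let $g$ be an independent standard Gaussian vector. By (A.3),
$$\mathbb Ee^{|\Pi\xi|^2/(4\sigma^2)}=\mathbb Ee^{g^T\Pi\xi/(\sqrt2\sigma)}\le\mathbb Ee^{|\Pi g|^2/4}\le2^{r/2}.$$
Put $L=4\sigma^2n\kappa$. Markov's inequality and a union bound show that
$$|\Pi\xi|^2\le Lr\quad\text{whenever $\Pi$ projects onto the span of $r$ elements of }\mathcal N,\tag{A2}$$
except with probability at most $\sum_{r\ge1}(\sqrt2e^{-t-2})^r\le e^{-t}/2$. Taking $\Pi=I$ similarly gives $|\xi|^2\le4\sigma^2n(1+\kappa)$, except with probability at most $e^{-t}/2$. The rest of the proof is deterministic on these two events.

**A chain of subspaces.** Fix $k$ and $\lambda$, and write $T=T_k$ and $G=(T+\lambda I)^{-1}T$. If $\lambda\le\delta$, then $\xi^TG\xi\le|\xi|^2$ already proves (4.1). Assume $\lambda>\delta$.

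Row $i$ of $T$ is a section divided by $n$. Replace each of these sections by its net point to obtain a matrix $T'$ with $\|T-T'\|_F\le\delta$.

Let $\mu_j=2^{-j}\lambda$, and let $J$ be the first index with $\mu_J\le\delta$, so that $\mu_J>\delta/2$. Apply Lemma A.1 to $T'$ at each of the levels $\mu_0,\dots,\mu_J$. Let $\Pi_j$ project onto the span of all rows selected up to level $j$. Their number $r_j$ satisfies
$$r_j\le50\sum_{i\le j}\rho_{T'}(\mu_i).$$
Moreover, for $j\le J$,
$$\|G(I-\Pi_j)\|\le\frac{\|T(I-\Pi_j)\|}\lambda\le\frac{\mu_j+\delta}\lambda\le3\cdot2^{-j}.$$

Put $\xi_j=\Pi_j\xi$ for $j\le J$, and $\xi_{J+1}=\xi$. The subspaces are nested, so $\xi_{j+1}-\xi_j=(I-\Pi_j)\xi_{j+1}$. Since $G$ is symmetric,
$$\xi_{j+1}^TG\xi_{j+1}-\xi_j^TG\xi_j=(\xi_{j+1}+\xi_j)^TG(I-\Pi_j)\xi_{j+1}\le6\cdot2^{-j}|\xi_{j+1}|^2.$$
Sum these inequalities, and use $\xi_0^TG\xi_0\le|\xi_0|^2$ together with (A2). This gives
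$$\xi^TG\xi\le12L\sum_{j=0}^J2^{-j}r_j+\frac{6\delta}\lambda|\xi|^2.\tag{A3}$$

**Summing the levels.** Exchanging the order of summation and using (A1),
$$\sum_{j=0}^J2^{-j}r_j\le200\sum_{i\ge0}2^{-i}\rho_T(\mu_i)+200\sum_{i=0}^J\frac{\delta^2}{\lambda\mu_i}.$$
The last sum is at most $4\delta/\lambda$. For $z\ge0$, splitting at $2^{-i}=z$ gives
$$\sum_{i\ge0}\min\{2^{-i},2^iz^2\}\le\min\{2,4z\}\le\frac{6z}{1+z}.$$
Apply this to each eigenvalue $z$ of $T/\lambda$. It shows that $\sum_i2^{-i}\rho_T(\mu_i)\le6\,\mathrm{df}_k(\lambda)$. Substituting into (A3) proves (4.1). □

### A.2. Proof of Theorem 4.2

#### A.2.1. The Upper Bounds

Apply Theorem 4.1 with $\xi=\varepsilon$, $\sigma=1$ and $\delta=d/n$. By (2.1), $\kappa\le C(\psi_n^2+t/n)$. Multiply (4.1) by $\lambda$ and let $\lambda\to\infty$. Since $\lambda\,\mathrm{df}_k(\lambda)\to\operatorname{Tr}T_k\le1$, with probability at least $1-e^{-t}$ we have
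$$\sup_{k\in\mathcal K}\varepsilon^TT_k\varepsilon/n\le C(\psi_n^2+t/n).$$
Integrating this tail bound and applying Jensen's inequality in (2.2) proves (i).

Let $P_n$ and $Q_n$ be the empirical measures. The bracket defining $\widehat D_k$ differs from $D_k(P_n,Q_n)^2$ by at most $4/n$. By the triangle inequality,
$$|\widehat D_k-D_k(P,Q)|\le\frac2{\sqrt n}+\sup_{f\in\mathcal F}(P_n-P)f+\sup_{f\in\mathcal F}(Q_n-Q)f.$$
Functions in $\mathcal F$ are bounded by one. Symmetrization, part (i) and the bounded differences inequality bound each supremum by $C\psi_n+\sqrt{2t/n}$, with probability at least $1-e^{-t}$. This proves (ii).

For (iii), apply the same two inequalities to the loss $\min\{1,(1-yf(x)/\gamma)_+\}$. It lies between $\mathbf 1\{yf(x)\le0\}$ and $\mathbf 1\{yf(x)\le\gamma\}$. By contraction, the loss class has Rademacher complexity at most $C\psi_n/\gamma$.

#### A.2.2. The Lower Bound

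**Lemma A.2. (A Set System)** *Let $d\ge4$ and $N\ge8d$. There are an integer $\ell\ge cd\log(eN/d)$ and a family $\mathcal C$ of $\ell$-subsets of $[N]=\{1,\dots,N\}$ with two properties: distinct members share fewer than $d$ points, and every set of at least $N/8$ points contains a member.*

*Proof.* See Section B.2. □

Take $N=8n$ and $\mathcal X=[N]\cup\{o\}$. Let $\mathcal K$ consist of the kernels
$$k(x,x')=\sum_{I\in\mathcal P}\mathbf 1_I(x)\mathbf 1_I(x'),$$
where $\mathcal P$ is any collection of disjoint members of $\mathcal C$. Each section is zero or the indicator of a member. Shattering $d+1$ points would require two distinct members with $d$ common points. Hence (A.1) and (A.2) hold.

Let $Q$ be the point mass at $o$. Draw a set $W$ uniformly among the $N/2$-subsets of $[N]$, and let $P_W$ be uniform on $W$. Given the samples, let $Z\subset[N]$ be the set of observed points. The posterior law of $W$ is uniform among the $N/2$-subsets containing $Z$.

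We can couple two posterior draws $W,W'$ so that $W\cap W'=Z$: add to $Z$ two disjoint, uniformly chosen sets of size $N/2-|Z|$. Then $|W\setminus W'|\ge3N/8$. Remove members of $\mathcal C$ from $W\setminus W'$ until fewer than $N/8$ points remain. The removed members are disjoint and cover at least $N/4$ points. Their kernel satisfies
$$D_k(P_{W'},Q)=0,\qquad D_k(P_W,Q)^2\ge\frac N{4\ell}\Big(\frac{2\ell}N\Big)^2=\frac\ell N.$$
Whatever the estimators are, their uniform error is at least $\frac12\sqrt{\ell/N}\ge c\psi_n$ for one of $W$ and $W'$. Both sets have the posterior law, so such an error has posterior probability at least $1/2$. Averaging over the samples proves (iv). □

### A.3. Proof of Theorem 4.3

Let $\mathcal K_2=\{\theta k+(1-\theta)k':k,k'\in\mathcal K,\ \theta\in[0,1]\}$. Discretizing $\theta$ and the two sections shows that the sections of $\mathcal K_2$ have entropy at most $Cd\log(en)$ at the scale $\delta=n^{-2}$. We work on the event of Theorem 4.1 for this family and scale.

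Fix a competitor $(k,\lambda,f)$ and put $v=\hat f-f$. Define $\lambda_0\ge1/(2n)$ and $k_0\in\mathcal K_2$ by
$$\frac1{\lambda_0}=\frac1\lambda+\frac1{\hat\lambda},\qquad\frac{k_0}{\lambda_0}=\frac k\lambda+\frac{\hat k}{\hat\lambda}.$$
The formula for the norm associated with a sum of kernels gives
$$\lambda_0\|v\|_{k_0}^2\le\lambda\|f\|_k^2+\hat\lambda\|\hat f\|_{\hat k}^2.$$

For $A,B\succeq0$ we have $\operatorname{Tr}A(I+A+B)^{-1}\le\operatorname{Tr}A(I+A)^{-1}$. Therefore $\mathrm{df}_{k_0}(\lambda_0)\le\mathrm{df}_k(\lambda)+\mathrm{df}_{\hat k}(\hat\lambda)$. With $G_0=T_{k_0}(T_{k_0}+\lambda_0I)^{-1}$ and $C_0$ large enough, (4.1) gives
$$\tfrac4n\,\xi^TG_0\xi\le\operatorname{pen}(k,\lambda)+\operatorname{pen}(\hat k,\hat\lambda).$$

Completing the square in an eigenbasis of $T_{k_0}$ gives
$$2\langle\xi,v\rangle_n\le\tfrac14\big(\|v\|_n^2+\lambda_0\|v\|_{k_0}^2\big)+\tfrac4n\,\xi^TG_0\xi.$$
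Finally, the definition of the algorithm implies
$$\|\hat f-f^*\|_n^2+\hat\lambda\|\hat f\|_{\hat k}^2+\operatorname{pen}(\hat k,\hat\lambda)\le\|f-f^*\|_n^2+\lambda\|f\|_k^2+\operatorname{pen}(k,\lambda)+2\langle\xi,v\rangle_n+\frac{\sigma^2}n.$$
Combine these four inequalities with $\|v\|_n^2\le2\|\hat f-f^*\|_n^2+2\|f-f^*\|_n^2$ and $\sigma^2/n\le\operatorname{pen}(k,\lambda)$. We obtain
$$\tfrac12\|\hat f-f^*\|_n^2\le\tfrac32\|f-f^*\|_n^2+\tfrac54\lambda\|f\|_k^2+3\operatorname{pen}(k,\lambda).\qquad□$$

### A.4. Proof of Theorem 4.4

#### A.4.1. The Upper Bound

We may assume $M\le n$. By (2.2), it suffices to consider the unit balls of kernels in $\mathcal K$. We bound their Gaussian complexity, which dominates the Rademacher complexity up to a constant.

Let $\delta_j=2^{-j}$, and let $\pi_j$ map each section to a nearest point of a minimal $\delta_j$-net $\mathcal N_j$. Let $\mathcal B_j$ be the absolutely convex hull of $\{s-\pi_js:s\in\mathcal S\}$. This generating set has radius at most $\delta_j$, and entropy at most $2H_2(u)$ at scales $u\le\delta_j$. For a standard Gaussian vector $g$, Dudley's bound gives
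$$\mathbb E\sup_{b\in\mathcal B_j}\langle g,b\rangle_n\le C_p\sqrt{M/n}\;\delta_j^{1-p/2}.\tag{A4}$$

**Approximation.** Let $\|f\|_k\le1$ and $T=T_k$. As a vector, $f=T^{1/2}z$ with $\|z\|_n\le1$. Fix $j\ge1$, and put $\mu=\delta_j^2$ and $\alpha=(T+\mu I)^{-1}f$. Then
$$\|\alpha\|_n\le\frac1{2\delta_j},\qquad\|f-T\alpha\|_n=\mu\|\alpha\|_n\le\frac{\delta_j}2.$$
Let $s_i=k(x_i,\cdot)$, and let $T'$ have rows $\pi_js_i/n$. Since $T$ is symmetric,
$$T\alpha=T'^T\alpha+b,\qquad b=\frac1n\sum_i\alpha_i(s_i-\pi_js_i)\in2^j\mathcal B_j.$$

We have $\rho_T(\mu)\le\operatorname{Tr}T/\mu\le4^j$ and $\|T-T'\|_F\le\delta_j$, so (A1) gives $\rho_{T'}(\mu)\le4\cdot4^j$. Lemma A.1 provides a projection $\Pi$ onto the span of at most $200\cdot4^j$ elements of $\mathcal N_j$ such that
$$\|(I-\Pi)T'^T\alpha\|_n\le\mu\|\alpha\|_n\le\delta_j/2.$$
Hence $f_j=\Pi T'^T\alpha+b$ satisfies $\|f-f_j\|_n\le\delta_j$. The same inequality holds for $f_0=0$.

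**Chaining.** Put $\mathcal E_j=2^j\mathcal B_j+2^{j-1}\mathcal B_{j-1}$. The increment $f_j-f_{j-1}$ lies in a set
$$\mathcal G_V=\{v\in V+\mathcal E_j:\|v\|_n\le3\delta_j\},$$
where $V$ is spanned by at most $250\cdot4^j$ elements of $\mathcal N_j\cup\mathcal N_{j-1}$.

Fix $V$, with orthogonal projection $\Pi_V$. Every $v\in\mathcal G_V$ equals $\Pi_Vv+(I-\Pi_V)b$ for some $b\in\mathcal E_j$. By Jensen's inequality, projecting a set does not increase its Gaussian width. So (A4) gives
$$\mathbb E\sup_{v\in\mathcal G_V}\langle g,v\rangle_n\le3\delta_j\sqrt{\frac{\dim V}n}+\mathbb E\sup_{b\in\mathcal E_j}\langle g,b\rangle_n\le C_p\sqrt{\frac Mn}\,2^{jp/2}.$$
Each such supremum is a $3\delta_j/\sqrt n$-Lipschitz function of $g$. There are at most $\exp(C4^jM2^{jp})$ choices of $V$. By Gaussian concentration, maximizing over $V$ adds at most $C\sqrt{M/n}\,2^{jp/2}$ to the expectation.

Sum over $j\le J$, and bound the contribution of $f-f_J$ by Cauchy–Schwarz. This yields
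$$\widehat{\mathfrak R}_n(\mathcal F)\le C_p\sqrt{M/n}\;2^{Jp/2}+C2^{-J}.$$
Choose $2^{-J}$ of order $(M/n)^{1/(2+p)}$.

#### A.4.2. The Lower Bound

Let $\mathcal X$ consist of the $n$ design points. Divide it into $r=\lceil n^{2/(2+p)}\rceil$ blocks of sizes $n_i\le2n/r$. Take all kernels
$$v(x)v(x')\mathbf 1\{x,x'\text{ lie in the same block}\},\qquad v\in\{-1,1\}^n.$$
Every section has norm at most $\sqrt{2/r}$, so $H_2(\delta)=0$ for $\delta\ge\sqrt{2/r}$. For smaller $\delta$, counting the sections gives
$$H_2(\delta)\le\log r+2n/r\le C_pr^{p/2}\le C_p'\delta^{-p}.$$
Choosing $v=\varepsilon$ in (2.2) gives $\widehat{\mathfrak R}_n(\mathcal F)\ge(\sum_in_i^2)^{1/2}/n\ge r^{-1/2}$. □

### A.5. Proof of Theorem 4.5

Let $(X_j')$ be an independent copy of the sample. The decoupling inequality [27, Thm. 3.1.1] states that
$$\mathbb E\sup_h\Big|\sum_{i\ne j}h^\circ(X_i,X_j)\Big|\le C\,\mathbb E\sup_h\Big|\sum_{i\ne j}h^\circ(X_i,X_j')\Big|.$$
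Adding the diagonal changes the last sum by at most $4n$ and turns it into $n^2\big((P_n-P)\otimes(P_n'-P)\big)h$. We then symmetrize in each sample.

It thus suffices to fix the points and bound $n^{-2}\,\mathbb E\sup_A|\varepsilon^TA\varepsilon'|$. Here $A=[h(X_i,X_j')]$ ranges over $h\in\mathcal K$, and $\varepsilon,\varepsilon'$ are independent sign vectors. Both the rows and the columns of $A$ are sections. We repeatedly use the bound
$$\mathbb E\max_{v\in\mathcal V}|\varepsilon^Tv|\le\sqrt{2\log(2|\mathcal V|)}\,\max_{v\in\mathcal V}|v|.\tag{A5}$$

Put $\delta_a=2^{-a}$, $\eta_a=1+H_\infty(\delta_a)$ and $m_*=\lceil\log_2n\rceil$. Fix maximum-norm $\delta_a$-nets for the rows and for the columns, each of size at most $e^{\eta_a-1}$.

**Step 1: Learning all rows from a few columns.** For $a\ge1$ and $0\le m<m_*$, choose a set $J_{a,m}$ of at most $2^m$ column indices with the following property. For any two points $u,u'$ of the row net, if the set $\{j:|u_j-u_j'|>4\delta_a\}$ has more than $2\eta_an2^{-m}$ elements, then it meets $J_{a,m}$. Such a choice exists: $2^m$ random indices miss a given large set with probability at most $e^{-2\eta_a}$, and there are at most $e^{2\eta_a-2}$ pairs. Put $J_{a,m_*}=[n]$. These sets do not depend on $A$.

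Round the columns of $A$ indexed by $J_{a,m}$ to the column net. Let row $i$ of a matrix $R_{a,m}$ be the first point of the row net, in a fixed order, that is within $2\delta_a$ of the rounded entries of row $i$ on $J_{a,m}$.

The net point of the true row qualifies, and it is within $4\delta_a$ of the chosen point on $J_{a,m}$. Therefore
$$|R_{a,m}-A|\le5\delta_a\quad\text{except for at most $2\eta_an2^{-m}$ entries in each row.}\tag{A6}$$
There are no exceptions when $m=m_*$. As $A$ varies, $R_{a,m}$ takes at most $\exp(2^m\eta_a)$ values, because the rounded columns determine it. Set $R_{0,m}=0$.

**Step 2: A decomposition into small, sparse matrices.** Let $\operatorname{clip}_z$ truncate entries to $[-z,z]$. Define
$$B_{a,m}=\sum_{i=1}^a\operatorname{clip}_{15\delta_i}(R_{i,m}-R_{i-1,m}),\qquad B_{a,-1}=0.$$
By (A6), apart from at most $2L_an2^{-m}$ entries per row, no truncation occurs and $|B_{a,m}-A|\le5\delta_a$. Also $B_{a,m_*}=R_{a,m_*}$.

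Let $\Delta_{a,m}=B_{a,m}-B_{a,m-1}$. Obtain $\widetilde\Delta_{a,m}$ from it by setting to zero all entries of absolute value at most $10\delta_a$. Each row of $\widetilde\Delta_{a,m}$ has at most $6L_an2^{-m}$ nonzero entries; for $m=0$ this is trivial. For $a\ge1$, put
$$E_{a,m}=\widetilde\Delta_{a,m}-\widetilde\Delta_{a-1,m}.$$
As $A$ varies, these matrices have four properties.

1. All entries are at most $60\delta_a$ in absolute value, since $|\Delta_{a,m}-\Delta_{a-1,m}|\le30\delta_a$.
2. Each row has at most $12L_an2^{-m}$ nonzero entries.
3. At most $\exp(2^{m+1}L_a)$ different matrices occur.
4. At most $\exp(2L_a)$ different rows occur.

The last two hold because $E_{a,m}$ is a fixed entrywise function of the matrices $R_{i,m}$ and $R_{i,m-1}$ with $i\le a$ (only the former when $m=0$).

For every $b\ge0$, telescoping gives
$$A=\sum_{m=0}^{m_*}\sum_{a=1}^bE_{a,m}+\sum_{m=0}^{m_*}(\Delta_{b,m}-\widetilde\Delta_{b,m})+(A-R_{b,m_*}).\tag{A7}$$

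**Step 3: Bounding the terms.** By properties 1 and 2, each row of $E_{a,m}$ has Euclidean norm at most $C\delta_a\sqrt{L_an2^{-m}}$. Apply (A5) to $\varepsilon'$ and the set of rows in property 4. This gives
$$\mathbb E\sup_A|E_{a,m}\varepsilon'|\le\sqrt n\cdot C\sqrt{L_a}\cdot\delta_a\sqrt{L_an2^{-m}}.$$
Now condition on $\varepsilon'$, and apply (A5) to $\varepsilon$ using property 3. The extra factor is $C\sqrt{2^mL_a}$, and the powers of $2^m$ cancel:
$$\mathbb E\sup_A|\varepsilon^TE_{a,m}\varepsilon'|\le Cn\,\delta_aL_a^{3/2}.$$

For each remaining matrix $B$ in (A7), we use $|\varepsilon^TB\varepsilon'|\le n\max_i|(B\varepsilon')_i|$. The rows of $\Delta_{b,m}-\widetilde\Delta_{b,m}$ have entries at most $10\delta_b$ and take at most $e^{2L_b}$ values. Each such matrix contributes at most $Cn^{3/2}\delta_b\sqrt{L_b}$.

A row of $A-R_{b,m_*}$ is the difference between a section and a net point within $5\delta_b$ of it. Write it as a telescoping sum along the row nets at the scales $a\ge b$, and apply (A5) to each link. The contribution is at most $Cn^{3/2}\sum_{a\ge b}\delta_a\sqrt{L_a}$.

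Altogether,
$$\frac1{n^2}\,\mathbb E\sup_A|\varepsilon^TA\varepsilon'|\le C\log n\Big(\sum_{a\le b}\frac{\delta_aL_a^{3/2}}n+\sum_{a\ge b}\delta_a\sqrt{\frac{L_a}n}\Big).$$
Choose $b$ to be the last index with $L_b\le\sqrt n$. It exists because $L_0=1$ and $L_a\to\infty$. In the second sum, the term $a=b$ is at most twice the term $a=b+1$. The $O(1/n)$ diagonal error is absorbed by the term $a=0$ of the first sum. This proves (4.2). □

## Appendix B.

### B.1. Proof of Lemma A.1

If $\|A\|\le\mu$, select no rows. Otherwise $\rho=\rho_A(\mu)\ge1$. Let $a_i$ be the rows of $A$, viewed as column vectors, and put
$$W=A^TA+\mu^2I,\qquad v_i=W^{-1/2}a_i,\qquad B_0=\sum_iv_iv_i^T.$$
Then $\|B_0\|\le1$ and $\operatorname{Tr}B_0\le\rho$.

It suffices to select at most $50\rho$ of the $v_i$ so that $z^TB_0z\le|z|^2/2$ on their orthogonal complement. Indeed, if $x$ is orthogonal to the corresponding $a_i$, then $z=W^{1/2}x$ lies in that complement. The inequality becomes $|Ax|^2\le(|Ax|^2+\mu^2|x|^2)/2$, which is the claim.

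We select one vector at a time. The *current vectors* are the $v_i$ projected onto the orthogonal complement of those already selected, and $B$ is the sum of their outer products. We stop if $B=0$. We maintain a barrier $u>\|B\|$ and the potential
$$\Phi_u(B)=\operatorname{Tr}B(uI-B)^{-1},$$
subject to the invariant $u^2\Phi_u(B)\le4\rho$. It holds initially with $u=2$. Put $\theta=1/(34\rho)$. As long as $u\ge1/2$, we have $\Phi:=\Phi_u(B)\le16\rho$, and we perform the following two steps.

**Lowering the barrier.** Let $u'=u/(1+\theta)$. Each eigenvalue $\beta$ of $B$ satisfies $u-\beta\ge u/(1+\Phi)\ge2\theta u$. Hence $u'-\beta\ge(u-\beta)/2>0$. Put
$$R=(u'I-B)^{-1},\qquad p=\operatorname{Tr}BR,\qquad q=\operatorname{Tr}B^2R^2.$$
Then $p\le2\Phi$, so $\theta p\le1$. The identity $u'R=I+BR$ gives $u'\operatorname{Tr}BR^2=p+q$. Comparing eigenvalue by eigenvalue,
$$p-\Phi\le(u-u')\operatorname{Tr}BR^2=\theta(p+q).\tag{B1}$$

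**Selecting a vector.** Selecting a nonzero current vector $v$ replaces $B$ by its compression $B'$ to $v^\perp$, extended by zero. In particular, $\|B'\|\le\|B\|<u'$. Block inversion gives
$$(u'I-B')^{-1}=R-\frac{Rvv^TR}{v^TRv}+\frac{vv^T}{u'|v|^2}.$$
Taking traces,
$$\Phi_{u'}(B')=p+1-u'\,\frac{v^TR^2v}{v^TRv}.$$
Summed over the current vectors, $u'v^TR^2v$ totals $p+q$ and $v^TRv$ totals $p$. So some nonzero $v$ gives $\Phi_{u'}(B')\le p-q/p$, and we select it. By (B1) and $\theta p\le1$,
$$\Phi_{u'}(B')\le\Phi+\theta p\le(1+\theta)^2\Phi.$$
The invariant is preserved.

The barrier falls below $1/2$ after at most $1+\log4/\log(1+\theta)\le50\rho$ steps. At that point $\|B\|<1/2$, as required. □

### B.2. Proof of Lemma A.2

Put $u=N/d$, and let $u_0$ be a sufficiently large universal constant. If $u<u_0$, take $\ell=d$ and all $d$-subsets.

Otherwise, let $\ell=\lfloor(d/20)\log_2u\rfloor$, so that $cd\log(eu)\le\ell\le N/16$. Choose $N16^\ell$ independent, uniformly random $\ell$-subsets of $[N]$.

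A random member lies inside a given set of at least $N/8$ points with probability at least $16^{-\ell}$. So the second property fails with probability at most $2^Ne^{-N}<1/2$.

Two independent members share at least $d$ points with probability at most
$$\binom\ell d\Big(\frac\ell N\Big)^d\le\Big(\frac{e\ell^2}{dN}\Big)^d\le\Big(\frac{\log_2^2u}u\Big)^d.$$
Since $d\ge4$, the number of pairs is at most $d^2u^{2+0.4d}\le(2u^{0.9})^d$. So the first property fails with probability at most $(2u^{-0.1}\log_2^2u)^d$, which is below $1/2$ for $u\ge u_0$. Both properties therefore hold with positive probability. □
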